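# Risk-averse Bayesian Optimization at the Risk-neutral Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse Bayesian optimization (BO) learns about noise by evaluating an input repeatedly. We determine what replication can achieve and how much of it is needed, assuming regularity only of the risk-adjusted objective. For every kernel, and every risk measure that can be estimated at the usual square-root rate at a single input, our algorithm attains the minimax regret of *risk-neutral* BO up to logarithmic factors. For conditional value-at-risk (CVaR), we then characterize the minimax simple regret under arbitrary limits on replication, for linear and Matérn kernels. Bounded replication forces linear regret. In the worst case over $d$-dimensional linear problems, equal replication loses a factor $\sqrt d$, whatever the common count. The optimal allocation of $N$ evaluations follows Zipf's law: it is necessary and sufficient that the $j$-th most evaluated input can receive about $N/j$ of them, for $j\lesssim d$.

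## 1 Introduction

When a tuned system is deployed, its poor outcomes can matter more than its average. The relevant objective is then a risk measure of the outcome distribution, such as mean-variance or CVaR. In general, a single evaluation gives no unbiased reading of such an objective.

Makarova, Usmanova, Bogunovic and Krause [1] address this by evaluating each selected input $k$ times. Their algorithm, RAHBO, optimizes mean-variance when both the mean and the variance lie in reproducing kernel Hilbert spaces (RKHS). For fixed $k$, its regret bound after $N$ evaluations is of order $\sqrt N(\gamma_N+\Gamma_N)$, where $\gamma_N,\Gamma_N$ are the information gains of the two kernels. The analysis relies on the unbiasedness of the sample variance, and it identifies the choice of $k$ as a trade-off. Two questions follow. Which risk measures can be optimized as efficiently as the mean? How should the budget be divided between replication and new inputs?

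In this paper, we answer the first question in general and the second for CVaR, both up to logarithmic factors. The difficulty is bias. An empirical CVaR from $k$ samples can have bias of order $k^{-1/2}$. This bias need not be smooth in the input, and regression can amplify it by the square root of the dimension [2, 3]. We remove it by using all replication counts $1,2,4,\dots$ together, and we prove that such uneven replication is necessary.

**Related work.** Replication rules are studied in [4, 5], and a replication-free method for mean-variance in [6]. Guarantees for other risk measures usually model the whole outcome distribution. Takemori [7] treats CVaR through kernel mean embeddings. Dey, Bhore and Ghosh [8] obtain $\tilde O(\sqrt{N\gamma_N})$ regret for prospect-theoretic objectives when the noise laws are known, and otherwise pay for the complexity of a class containing them. Two works share our assumption that only the objective is regular. Torossian, Garivier and Picheny [9] use tree search and do not exploit a kernel. Saux and Maillard [10] treat linear bandits, with changing action sets, for risk measures elicited by a strongly convex loss. They leave CVaR open. For risk-neutral BO, the rate $\sqrt{N\gamma_N}$ is attainable up to logarithms [11, 12] and is essentially optimal [13]. For some kernels, localization limits the amplification of bias [14].

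Our algorithm combines multilevel Monte Carlo [15, 16], robust inverse-propensity estimation [11] and gap-weighted design [17]. The multilevel idea has been used for least squares [18] and for CVaR gradients [19]. Extracting a design from a minimax policy is in the spirit of [20]. Our lower bounds use moment matching [21], an independence property known from dithering [22], and the nearly orthogonal features of [2, 3]. Unlike in [2, 3], our model is exactly specified, so the priors must lie on exact level sets of CVaR.

**Contributions.** We propose *Multilevel Risk-averse BO* (MRBO) and show that it matches the risk-neutral minimax regret for every kernel (Theorem 1). Its one requirement on the risk measure is also necessary (Proposition 2). We show that $k$ replicates can conceal a CVaR value within an interval of width nearly $k^{-1/2}$ (Lemma 2). From this we derive upper and lower bounds for every replication profile (Theorems 2 and 3).

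## 2 Problem setting

Let $\mathcal X$ be a finite set of inputs; Section 3.3 covers compact domains. Each input has an unknown outcome law $P_x$ in a class $\mathcal P$. At step $t\le N$, where $N\ge2$, the learner selects $x_t$ and observes a fresh draw from $P_{x_t}$. We write $\ell=\lceil\ln(40N|\mathcal X|)\rceil$. Constants $C,c>0$ depend only on their subscripts.

**Optimization objective.** A known functional $\mathcal R:\mathcal P\to\mathbb R$ defines the objective $g(x)=\mathcal R(P_x)$, to be maximized. The choice in [1] is $\mathbb E Y-\alpha\operatorname{Var}Y$. Another is
$$\mathrm{CVaR}_q(P)=\frac1q\int_0^qF^{-1}(u)\,du,\qquad q\in(0,1),$$
where $F$ is the distribution function of $P$.

**Performance metrics.** Let $\Delta(x)=\max g-g(x)$. The cumulative regret $R_N=\mathbb E\sum_{t\le N}\Delta(x_t)$ charges every replicate. The simple regret of a reported point $\hat x$ is $r_N=\mathbb E\Delta(\hat x)$.

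**Regularity assumptions.**

**Assumption 1.** $\|g\|_\kappa\le B$ for a known $B$ and a known kernel with $\kappa(x,x)\le1$.

**Assumption 2.** There are a known $\sigma\ge B$ and estimators $T_k$, each using $k$ independent samples, such that
$$\mathbb E(T_k-\mathcal R(P))^2\le\sigma^2/k$$
for all $k\le N$ and all $P\in\mathcal P$ with $|\mathcal R(P)|\le B$.

Nothing else is assumed about how $P_x$ varies with $x$. Assumption 2 covers the following cases.

- Mean-variance with bounded fourth central moments. Take $T_1=0$, and use the sample mean and variance for $k\ge2$.
- Any functional that is Lipschitz in the Wasserstein distance $W_1$, if $\int\sqrt{F(1-F)}$ is bounded on $\mathcal P$. Indeed, Minkowski's inequality gives $\|W_1(\hat P_k,P)\|_{L^2}\le k^{-1/2}\int\sqrt{F(1-F)}$ for the empirical law $\hat P_k$. This includes CVaR, with Lipschitz constant $1/q$, and spectral risk measures with bounded spectrum [23].

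Slower estimators are covered by letting $\sigma$ grow with $N$.

**Risk-neutral benchmark.** Let $R_N^\circ$ and $r_N^\circ$ be the minimax cumulative and simple regrets on the same domain when one observes $f(x_t)+\mathcal N(0,\sigma^2)$ and maximizes $f$, with $\|f\|_\kappa\le B$.

## 3 Algorithms

We first construct confidence bounds for $g$. We use them for simple regret in Section 3.2 and for cumulative regret in Section 3.3.

### 3.1 Confidence bounds from multilevel replication

Fix a distribution $\pi$ on $\mathcal X$ and $n=2^L\le N$. A *sweep* draws, for each level $l=0,\dots,L$, a total of $n2^{-l}$ independent inputs $X_{l,i}\sim\pi$, and evaluates each $2^l$ times. It costs $(L+1)n$ evaluations.

From the outcomes at $X_{l,i}$, compute $D_{l,i}=T_{2^l}-T_{2^{l-1}}$, where the second estimator uses the first half of the outcomes. Set $D_{0,i}=T_1$. For a weight function $w:\mathcal X\to\mathbb R$, let
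$$\hat I(w)=\sum_{l=0}^L\frac{2^l}{n}\sum_iw(X_{l,i})D_{l,i}.$$
Let $\hat J(w)$ be a median of $\hat I(w)$ over $m=16\ell$ independent sweeps. Write $\|w\|_\pi^2=\mathbb E_\pi w^2$ and $\beta=2\sqrt{6\log_2N+7}$.

**Lemma 1.** *Suppose that Assumption 2 holds and $|g|\le B$. For each fixed $w$, with probability at least $1-e^{-2\ell}$,*
$$|\hat J(w)-\mathbb E_\pi[wg]|\le\beta\sigma\|w\|_\pi/\sqrt n.$$

Put $\phi(x)=B\kappa(\cdot,x)$, so that $g=\langle\theta,\phi(\cdot)\rangle$ with $\|\theta\|\le1$. For $u$ in the RKHS, define
$$V=I+\frac n{\sigma^2}\mathbb E_\pi[\phi\otimes\phi],\qquad s_{\pi,n}(u)=\langle u,V^{-1}u\rangle^{1/2},\qquad w_u(z)=\frac n{\sigma^2}\langle u,V^{-1}\phi(z)\rangle.$$
Lemma 1 implies that, with the same probability,
$$|\hat J(w_u)-\langle\theta,u\rangle|\le(\beta+1)\,s_{\pi,n}(u).\tag{1}$$
Here $s_{\pi,n}(\phi(x))$ is the ordinary Gaussian process posterior standard deviation after $n\pi(z)$ observations at each $z$.

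### 3.2 Warm up: Reporting a single point

Let $n$ be the largest power of two with $m(\log_2N+1)n\le N$. If there is none, report any point. Otherwise choose $\pi$ attaining
$$\Omega_n=\min_\pi\max_{x,x'}s_{\pi,n}\big(\phi(x)-\phi(x')\big).$$
Fix an input $x_0$, run $m$ sweeps, and report a maximizer of $\hat J(w_{\phi(x)-\phi(x_0)})$.

**Proposition 1.** *Under Assumptions 1 and 2, this rule satisfies $r_N\le C\sqrt\ell\,(\ln N)\,r_N^\circ$.*

### 3.3 MRBO for cumulative regret

For cumulative regret, an input only needs to be learned to an accuracy proportional to its gap.

**Algorithm 1 (MRBO).** Set $A=16(\beta+1)$ and $\hat\Delta_0\equiv0$. For phases $L=0,1,\dots$, with $n=2^L$, repeat the following until the budget is spent.

1. Choose $(\pi_L,\varepsilon_L)$ to minimize $\varepsilon$ subject to
$$\mathbb E_\pi\hat\Delta_L\le\varepsilon,\qquad A\,s_{\pi,n}(\phi(x))\le\hat\Delta_L(x)+\varepsilon\quad\text{for all }x.$$
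2. Run $m$ sweeps with $(\pi_L,n)$ and set $\hat g(x)=\hat J(w_{\phi(x)})$.
3. Set $\hat\Delta_{L+1}=\max\hat g-\hat g$.

For fixed $\varepsilon$, step 1 is a convex feasibility problem, because $s_{\pi,n}^2$ is convex in $\pi$.

**Theorem 1.** *Consider any domain, kernel and risk measure satisfying Assumptions 1 and 2. Then MRBO attains*
$$R_N\le C\,\ell\,(\ln N)^{5/2}\big(R_N^\circ+\sigma\sqrt N\big).$$
*Conversely, suppose that $\mathcal R$ commutes with shifts of the outcome and that $\mathcal P$ contains all Gaussians of some variance $v\in(0,\sigma^2]$. Then every policy has worst-case regret at least $R_N^\circ/\lceil\sigma^2/v\rceil$.*

For a fixed non-constant kernel, $R_N^\circ$ is at least of order $\sqrt N$, so the two bounds match up to logarithms. On a compact domain, the upper bound holds when MRBO is run on a $\sigma/N$-net for the distance $\|\phi(x)-\phi(x')\|$, with $\ell$ computed from the net. Both facts are proved in Appendix A.3.

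By [12], MRBO in particular has regret $\tilde O(\sqrt{N\gamma_N})$ for CVaR, with no model of the noise. The next result shows that Assumption 2 is necessary, up to logarithms, already for two inputs.

**Proposition 2.** *Let $\mathcal R(\mathcal P)=[-1,1]$. Suppose that a policy using $k$ evaluations has simple regret at most $\epsilon\in(0,1]$ on all two-input instances. Then $\mathcal R(P)$ can be estimated from $5k$ samples with root mean squared error at most $C\epsilon\ln(e/\epsilon)$.*

## 4 Replication versus exploration

In this section, $\mathcal R=\mathrm{CVaR}_q$ and $\mathcal P$ consists of all laws on $[-2,2]$. Assumption 2 holds with $\sigma=2/q$. Our lower bounds rest on the following construction.

**Lemma 2.** *Let $k,\lambda\ge1$ be integers, and put*
$$M=\min\{\lambda,2k+1\},\qquad q_0=\min\{q,1-q\},\qquad\delta=\frac{q_0}{1600\,q\,k^{1/2}M^{3/2}}.$$
*There are a finite set $\mathcal Y\subset[-2,2]$, a law $Q$ on $\mathcal Y^k$, and priors $\Pi_r$, $r\in[-\delta,\delta]$, with the following properties. Every $P$ drawn from $\Pi_r$ has support $\mathcal Y$ and $\mathrm{CVaR}_q(P)=r$. Moreover,*
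$$\mathrm{TV}\Big(\int P^{\otimes k}\,d\Pi_r(P),\;Q\Big)\le e^{-\lambda}.$$
*The distance is zero if $M=2k+1$.*

The law $Q$ does not depend on $r$, so pooling data across inputs does not help. Two replicates give an unbiased estimate of mean-variance, but for CVaR no fixed number is enough.

**Proposition 3.** *Let $B=1$ and $D=\max_{x,x'}\|\phi(x)-\phi(x')\|$. A policy that never evaluates an input more than $k$ times has worst-case regrets $r_N\ge c_qD/k^2$ and $R_N\ge c_qDN/k^2$, however large $\mathcal X$ and $N$ are.*

To describe the full trade-off, call a sequence of integers $\mathbf n=(n_1\ge n_2\ge\dots\ge0)$ with $n_j\le N/j$ a *profile*. A policy *obeys* $\mathbf n$ if, whatever it observes, it makes at most $N$ evaluations and its $j$-th most evaluated input receives at most $n_j$ of them, for every $j$. Counts include all visits to an input. The policy may decide adaptively which inputs to replicate. The profile $n_j=\lfloor N/j\rfloor$ imposes no restriction.

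Let $r^*(\mathbf n)$ be the minimax simple regret over policies that obey $\mathbf n$. With the convention $1/0=\infty$, define the effective budget
$$Z(t)=\min_{1\le j\le t}j\,n_j.$$

**Theorem 2.** *Let $8\le d\le N$, and consider the instances in which $g$ is linear on $\mathcal X\subset\mathbb R^d$.*

*(a) For every finite $\mathcal X$ and every profile,*
$$r^*(\mathbf n)\le C_q\,\ell^{3/2}\min\big\{1,\sqrt{d/Z(2d)}\big\}.$$

*(b) There is a set $\mathcal X$ of at most $21N$ unit vectors such that, for every profile,*
$$r^*(\mathbf n)\ge c_q(\ln N)^{-5/2}\min\big\{1,\sqrt{d/Z(d/8)}\big\}.$$

**Corollary 2.1.** *On the domain of Theorem 2(b), the following hold.*

1. *Let $H=\sum_{i\le2d}1/i$. The profile with $n_j=\lfloor N/(jH)\rfloor$ for $j\le2d$, and zero afterwards, sums to at most $N$ and has $r^*=\tilde O(\sqrt{d/N})$.*
2. *If $r^*(\mathbf n)\le K\sqrt{d/N}<c_q(\ln N)^{-5/2}$, then for all $j\le d/8$,*
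$$\frac{c_q^2}{K^2\ln^5N}\cdot\frac Nj\le n_j\le\frac Nj.$$
3. *For every $k$, allotting $k$ evaluations to each of $\lfloor N/k\rfloor$ inputs gives $r^*=\tilde\Omega(\min\{1,d/\sqrt N\})$.*

The first two items follow by substitution. The third holds because such a profile has $Z(d/8)\le16N/d$. Thus equal replication needs about $d^2/\epsilon^2$ evaluations for accuracy $\epsilon$, while the Zipf profile needs about $d/\epsilon^2$.

For Matérn kernels on a cube, one replication count suffices, but it must grow polynomially with the budget.

**Theorem 3.** *Let $\kappa$ be the Matérn-$\nu$ kernel with unit length scale, let $B=1$, and let $\mathcal X=\{0,1/G,\dots,1\}^d$ with $G\ge12N$. For every profile,*
$$c_{q,\nu,d}\,\ell^{-3/2}\Lambda\le r^*(\mathbf n)\le C_{q,\nu,d}\,\ell^{1/2}\Lambda,\qquad\text{where }\ \Lambda=\max_{j\ge1}\min\{j^{-\nu/d},n_j^{-1/2}\}.$$

Up to logarithms, the optimal rate $N^{-\nu/(2\nu+d)}$ is therefore attainable exactly when about $N^{d/(2\nu+d)}$ inputs may each receive about $N^{2\nu/(2\nu+d)}$ evaluations.

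## 5 Conclusion

When replication is unrestricted, any risk measure that is estimable at the square-root rate can be optimized at the risk-neutral rate, up to logarithms. For CVaR, the regret is governed by the distribution of replicates across inputs. Our lower bounds use outcome laws that vary irregularly with the input, so they do not apply to smooth distributional models such as [7]. We have not optimized the logarithmic factors.

## A Appendix

### A.1 Proof of Lemma 1 and of (1)

The expectation of $\hat I(w)$ telescopes to $\mathbb E_{x\sim\pi}[w(x)\,\mathbb E_{P_x}T_n]$. This differs from $\mathbb E_\pi[wg]$ by at most $\sigma\|w\|_\pi/\sqrt n$.

The triangle inequality in $L^2$ gives $\mathbb E[D_{l,i}^2\mid X_{l,i}]\le6\sigma^22^{-l}$. For $l=0$ this uses $|g|\le\sigma$. Each level therefore contributes variance at most $6\sigma^2\|w\|_\pi^2/n$, and the mean squared error is at most $(6L+7)\sigma^2\|w\|_\pi^2/n$.

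By Markov's inequality, one sweep violates the claimed bound with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-m/8}=e^{-2\ell}$.

For (1), note that
$$\frac{\sigma^2}n\|w_u\|_\pi^2=\langle V^{-1}u,(V-I)V^{-1}u\rangle\le s_{\pi,n}(u)^2,\qquad\mathbb E_\pi[w_ug]=\langle u,\theta\rangle-\langle u,V^{-1}\theta\rangle.$$
Since $V\succeq I$, we have $|\langle u,V^{-1}\theta\rangle|\le s_{\pi,n}(u)$. ∎

### A.2 Proof of Proposition 1

Step 1 constructs a perturbation that a Gaussian policy cannot detect. Steps 2 and 3 compare the two regrets with $\Omega_N$.

***Step 1:*** *On undetectable perturbations.* Run a policy for $n$ steps of the Gaussian problem with mean $f$. Let $\pi$ be the law of its action at a uniformly random step. For $u\ne0$, put
$$v=V^{-1}u/s_{\pi,n}(u),\qquad h_u=\langle v,\phi(\cdot)\rangle.$$
Then $\langle v,Vv\rangle=1$, and
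$$\|h_u\|_\kappa\le B,\qquad\|h_u\|_\pi\le\sigma/\sqrt n,\qquad\langle v,u\rangle=s_{\pi,n}(u).\tag{2}$$
The KL divergence from the run under $f$ to the run under $f\pm h_u/2$ is $n\|h_u\|_\pi^2/(8\sigma^2)\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

***Step 2:*** *On the benchmark.* Assume $\Omega_N>0$, since otherwise $g$ is constant. Apply Step 1 with $f=0$ and $n=N$. For some $x,x'$ we obtain $h$ with $h(x)-h(x')\ge\Omega_N$.

Under $f=0$, the value $h(\hat x)$ lies weakly on one side of $(h(x)+h(x'))/2$ with probability at least $1/2$. Under one of the functions $\pm h/2$, the regret is therefore at least $\Omega_N/4$ with probability at least $1/4$. Hence
$$r_N^\circ\ge\Omega_N/16.\tag{3}$$
For $n=N$ we also have $V\preceq(1+N)I$, so
$$\max_x\Delta(x)\le\max_{x,x'}\|\phi(x)-\phi(x')\|\le\sqrt{1+N}\,\Omega_N.\tag{4}$$

***Step 3:*** *On the reported point.* If no admissible $n$ exists, then $N\le C\ell\ln N$, and (3) and (4) suffice. Otherwise $N/n\le C\ell\ln N$. Comparing the operators $V$ for $n$ and $N$ gives $\Omega_n\le\sqrt{N/n}\,\Omega_N$.

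By (1) and a union bound, $\Delta(\hat x)\le2(\beta+1)\Omega_n$ except with probability $1/N$. On the exceptional event, use (4). Then (3) completes the proof. ∎

### A.3 Proof of Theorem 1

In Step 1, we extract a good design from a risk-neutral policy. In Step 2, we control the estimated gaps. In Step 3, we sum the regret. Step 4 proves the converse and the two remarks after the theorem.

Put $\rho_n=R_n^\circ/n+\sigma/\sqrt n$ and $U=R_N^\circ+\sigma\sqrt N$. Since $R_n^\circ$ is nondecreasing, $n\rho_n\le U$ for $n\le N$. Every phase that starts has $2^L\le N$.

***Step 1:*** *On the existence of a good design.* We claim that for each $a\ge1$ there is a $\pi$ with
$$\mathbb E_\pi\Delta\le2a\rho_n,\qquad a\,s_{\pi,n}(\phi(x))\le\Delta(x)+8a\rho_n\quad\text{for all }x.\tag{5}$$
Take a Gaussian policy with worst-case regret at most $n\rho_n$. Run it on $f=g/(2a)$, and let $\pi$ be the law of its action at a random step. The first inequality follows.

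Fix $x$ with $\phi(x)\ne0$, and let $h=h_{\phi(x)}$ as in (2). Then $h(x)=s_{\pi,n}(\phi(x))$. The function $f+h/2=(g+ah)/(2a)$ has norm at most $B$. Under this function, by Markov's inequality, the random action lies in
$$S=\{z:(g+ah)(z)\ge\max(g+ah)-6a\rho_n\}$$
with probability at least $2/3$. Hence $\pi(S)\ge2/3-1/4>1/4$.

By (2), $\pi(|h|>2\sigma/\sqrt n)\le1/4$. So some $z\in S$ has $h(z)\le2\rho_n$, and
$$g(x)+ah(x)\le g(z)+ah(z)+6a\rho_n\le\max g+8a\rho_n.$$
This proves (5).

***Step 2:*** *On the estimated gaps.* Define $e_0=B$ and $e_{L+1}=e_L/4+A\rho_{2^L}$. We show by induction that, if (1) held for all inputs in all phases before $L$, then
$$\Delta/2-e_L\le\hat\Delta_L\le2\Delta+e_L.\tag{6}$$
This holds for $L=0$ because $\Delta\le2B$.

Assume (6). The design from (5) with $a=2A$ is feasible in phase $L$ with $\varepsilon=8A\rho_n+e_L$. Thus
$$\varepsilon_L\le8A\rho_n+e_L.\tag{7}$$
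If (1) also holds in phase $L$, then
$$|\hat g-g|\le\frac{\hat\Delta_L+\varepsilon_L}{16}\le\frac\Delta8+b,\qquad b=\frac{e_L+\varepsilon_L}{16}.$$
It follows that $|\max\hat g-\max g|\le b$ and $|\hat\Delta_{L+1}-\Delta|\le\Delta/8+2b$. By (7), $2b\le e_{L+1}$, which closes the induction.

***Step 3:*** *On the cumulative regret.* The recursion gives $2^{L+1}e_{L+1}\le2^Le_L/2+2AU$, and $e_0\le U$. Hence $2^Le_L\le4AU$. By (6) and (7),
$$n\,\mathbb E_{\pi_L}\Delta\le2n(\varepsilon_L+e_L)\le32AU.$$
Given a history in which (1) has always held, phase $L$ therefore has expected regret at most $32AUm(L+1)$. Truncating the last phase only reduces its regret.

There are at most $\log_2N+1$ phases. The probability that (1) ever fails is at most $1/N$, and this event contributes at most $2B$. Thus
$$R_N\le32Am(\log_2N+1)^2\,U+2B,$$
which is the claimed upper bound.

***Step 4:*** *On the converse and the remarks.* The laws $P_x=\mathcal N\big(f(x)-\mathcal R(\mathcal N(0,v)),\,v\big)$ have $g=f$. A risk-averse policy therefore solves the Gaussian problem with variance $v$. One observation of variance $v$ can be simulated by averaging $\lceil\sigma^2/v\rceil$ observations of variance $\sigma^2$ and adding independent noise. This proves the converse.

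Reporting a random past action shows that $R_N^\circ\ge Nr_N^\circ$. By (3) and (4), this is at least $c\sqrt N\max_{x,x'}\|\phi(x)-\phi(x')\|$.

Finally, restricting a compact domain to a $\sigma/N$-net costs at most $\sigma$ in regret. Rounding the queries of a Gaussian policy to the net changes the law of its observations by at most $1/(2\sqrt N)$ in total variation. So the benchmark on the net is at most $R_N^\circ+\sigma+B\sqrt N$. ∎

### A.4 Proof of Proposition 2

Let $r=\mathcal R(P)$ and $c_i=-1+i\epsilon$ for $1\le i\le2/\epsilon$. For each $i$, run the policy on $P$ and a simulated law of value $c_i$, reusing the same $k$ samples from $P$. Set
$$T=-1+\epsilon\,\#\{i:\text{the policy reports }P\}.$$
Comparison $i$ is wrong with probability at most $\min\{1,\epsilon/|c_i-r|\}$. Summing gives $\mathbb E|T-r|\le a:=C\epsilon\ln(e/\epsilon)$.

The median of five independent copies of $T$ has error above $t$ with probability at most $10(a/t)^3$. Its mean squared error is thus $O(a^2)$. ∎

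### A.5 Proofs of Lemma 2 and Proposition 3

In Step 1, we build a polynomial curve of laws along which CVaR is periodic. In Step 2, we bound the derivatives of its $k$-fold product. In Step 3, we randomize the position on the curve while fixing its phase.

***Step 1:*** *On a curve with periodic CVaR.* Put
$$h=\frac{q_0}{100\sqrt{kM}},\qquad a(s)=\frac q2+\frac{h(s^2+s)}{2M}.$$
Let $P_s$ have the following masses, which sum to one.

| Point | Mass |
|---|---|
| $-1$ | $a(s)$ |
| $0$ | $q-hs-a(s)$ |
| $i/M$, for $1\le i<M$ | $h$ |
| $1$ | $1-q-h(M-1-s)$ |

For complex $s$ with $|s|\le4M$, the three varying masses lie within $\omega=14hM$ of $q/2$, $q/2$ and $1-q$, respectively. Since $M\le3k$, we have $\omega\le q_0/4$. Their real parts are thus at least $q_0/4$.

For real $s\in[0,M]$, it follows that $P_s$ is a probability law with full support and that $a(s)<q$. Its distribution function equals $q+h(i-s)$ on $[i/M,(i+1)/M)$ for $0\le i<M$.

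Let $u$ be the fractional part of $s$. Summing an arithmetic progression gives
$$\sum_{i=0}^{M-1}(s-i)_+=\frac{s^2+s}2+\frac{u(1-u)}2.$$
Therefore
$$\mathrm{CVaR}_q(P_s)=-1+\int_{-1}^1\Big(1-\frac{F(t)}q\Big)_+dt=-\frac{a(s)}q+\frac h{qM}\sum_{i=0}^{M-1}(s-i)_+=-\frac12+8\delta\,u(1-u).$$
Shift all outcomes by $1/2-\delta$. The support $\mathcal Y$ then lies in $[-2,2]$. The CVaR depends only on $u$ and takes every value in $[-\delta,\delta]$.

***Step 2:*** *On the derivatives.* Let $\Psi(s)=P_s^{\otimes k}$, a vector-valued polynomial of degree at most $2k$. If $\operatorname{Re}p>0$, then $|p|\le\operatorname{Re}p+(\operatorname{Im}p)^2/(2\operatorname{Re}p)$. For complex $|s|\le4M$, this gives
$$\|P_s\|_1\le1+\frac{6\omega^2}{q_0}\le1+\frac M{16k},\qquad\|\Psi(s)\|_1\le e^{M/16}.$$
Cauchy's estimate on a circle of radius $3M$ yields, for $s\in[0,M]$,
$$\|\Psi^{(M)}(s)\|_1\le M!\,(3M)^{-M}e^{M/16}\le e^{-M}.\tag{8}$$
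If $M=2k+1$, this derivative vanishes.

***Step 3:*** *On the priors.* Given $r$, choose a phase $u$ whose CVaR is $r$. Let $U_1,\dots,U_{M-1}$ be independent and uniform on $[0,1)$. Let $U_M$ be the fractional part of $u-\sum_{i<M}U_i$. Then $S=\sum_{i\le M}U_i$ has fractional part $u$, and any $M-1$ of the $U_i$ are independent and uniform. Let $\Pi_r$ be the law of $P_S$.

Take further independent uniforms $U_1',\dots,U_M'$ and set $Q=\mathbb E\Psi(\sum_iU_i')$. The fundamental theorem of calculus gives
$$\sum_{I\subseteq[M]}(-1)^{M-|I|}\,\Psi\Big(\sum_{i\in I}U_i+\sum_{i\notin I}U_i'\Big)=\int_{U_1'}^{U_1}\!\!\cdots\!\int_{U_M'}^{U_M}\Psi^{(M)}(t_1+\dots+t_M)\,dt.$$
For every proper subset $I$, the value of $\Psi$ has expectation $Q$, and the signs of these terms sum to $-1$. The left side thus has expectation $\mathbb E\Psi(S)-Q$. By (8), the right side has norm at most $e^{-\lambda}$ if $M=\lambda$. It is zero if $M=2k+1$. This proves Lemma 2. ∎

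*Proof of Proposition 3.* Take $\lambda=2k+1$, so that $\delta\ge c_qk^{-2}$. Choose $f$ with $\|f\|_\kappa\le1$ and $\max f-\min f=D$. For $g=\pm\delta f$, draw the laws $P_x\sim\Pi_{g(x)}$ independently. The run of the policy has the same distribution under both signs, while the two gaps at any input sum to $\delta D$. Averaging over the sign and the priors proves both bounds. ∎

### A.6 Reduction to few exact queries

Suppose that a policy obeys $\mathbf n$. Fix $j$, put $k=\max\{n_j,1\}$, and apply Lemma 2 with $\lambda\ge\ln(40|\mathcal X|)$. The policy *opens* an input when it requests a $(k+1)$-th outcome there. It opens at most $j-1$ inputs.

Given $g$, we define two experiments.

- In the *real* experiment, draw $P_x\sim\Pi_{g(x)}$ independently wherever $|g(x)|\le\delta$. Elsewhere, let $P_x$ be the point mass at $g(x)$. The CVaR function is exactly $g$.
- In the *simulated* experiment, draw the first $k$ outcomes at each input from $Q$, independently across inputs. Draw later outcomes from their conditional law under $\Pi_{g(x)}$ given the first $k$. Use $\Pi_0$ instead if $|g(x)|>\delta$.

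The conditional laws exist because all laws in Lemma 2 have support $\mathcal Y$. The simulated run depends on $g$ only through its values at opened inputs.

Couple the first $k$ outcomes maximally at each input with $|g(x)|\le\delta$, and use the same later outcomes when these agree. Except with probability $|\mathcal X|e^{-\lambda}\le1/40$, the two runs coincide until the policy evaluates an input with $|g(x)|>\delta$.

**Lemma 3.** *Suppose that the class of objectives contains $3j$ nonnegative functions with disjoint supports, each with maximum $\eta\le\delta$. Then $r^*(\mathbf n)\ge\eta/2$.*

*Proof.* Simulate with $g=0$. At most $j$ inputs are opened or reported, so one of the supports contains such an input with probability at most $1/3$. The simulation under the corresponding function is identical until an input in that support is opened. In the real experiment, the policy therefore reports an input of value zero with probability at least $2/3-1/40$. Averaging over the priors gives a fixed instance with regret at least $\eta/2$. ∎

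### A.7 Proof of Theorem 2

Step 1 proves (a). Step 2 constructs the domain for (b). Steps 3 and 4 treat large and small ranks $j$.

***Step 1:*** *On the upper bound.* There is a set $S\subseteq\mathcal X$ with $|S|\le2d$ such that every $x\in\mathcal X$ can be written as $\sum_{z\in S}a_zz$ with $\|a\|_2\le1$. We recall the argument, following [24].

Work in the span of $\mathcal X$, and assume $|\mathcal X|>2d$. Choose $S$ of size $2d$ to maximize the determinant of $\Sigma=\sum_{z\in S}zz^\top$. For $x\notin S$, the numbers $t_z=z^\top(\Sigma+xx^\top)^{-1}z$, $z\in S\cup\{x\}$, sum to at most $d$. Deleting $z$ multiplies $\det(\Sigma+xx^\top)$ by $1-t_z$. By maximality, $t_x$ is the smallest of these numbers, so $t_x<1/2$. Then $a_z=z^\top\Sigma^{-1}x$ satisfies $\|a\|_2^2=t_x/(1-t_x)\le1$. Points of $S$ represent themselves.

Let $\pi$ be uniform on $S$. The weight $w(z)=|S|a_z$ satisfies $\mathbb E_\pi[wg]=g(x)$ and $\|w\|_\pi^2\le2d$.

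Write $Z=Z(2d)$, and take the largest power of two $n$ with $m(\log_2N+1)n\le Z$. If there is none, or if $Z\le d$, the bound is trivial. Otherwise run $m$ sweeps and report the input with the largest estimate. Lemma 1, with $B=2$, gives
$$r_N\le2\beta\sigma\sqrt{2d/n}+4/N\le C_q\ell^{3/2}\sqrt{d/Z}.$$
This policy makes at most $Z$ evaluations on at most $2d$ inputs. For $j\le2d$, its $j$-th largest count is at most $Z/j\le n_j$. So it obeys $\mathbf n$.

***Step 2:*** *On the domain.* Put
$$p=\lfloor d/2\rfloor,\qquad\lambda=\lceil\ln(840N)\rceil,\qquad j_0=\lfloor c_0p/\lambda^2\rfloor,$$
where $c_0\le210^{-2}$ is a small absolute constant. Let $\mathcal X_2$ consist of the coordinate vectors numbered $p+1,\dots,2p$. If $j_0=0$, set $\mathcal X=\mathcal X_2$.

Otherwise, let $\mathcal X=\mathcal X_1\cup\mathcal X_2$, where $\mathcal X_1$ consists of $20N$ vectors in $\{\pm p^{-1/2}\}^p\times\{0\}^{d-p}$. We require two properties:

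- (i) Distinct points of $\mathcal X$ have inner product at most $\mu=\sqrt{6\lambda/p}<1$ in absolute value.
- (ii) Every set of at most $j_0$ points of $\mathcal X$ has Gram matrix $\succeq I/2$.

Choose the vectors of $\mathcal X_1$ independently and uniformly. By Hoeffding's inequality, (i) fails with probability at most $(20N)^2e^{-3\lambda}<1/2$. By [25, Lemma 5.1], the Gram matrix of $j_0$ such vectors fails to dominate $I/2$ with probability at most $2C^{j_0}e^{-cp}$. For small $c_0$, a union bound over $(20N)^{j_0}$ subsets is below $1/2$. The vectors of $\mathcal X_2$ are orthonormal and orthogonal to $\mathcal X_1$, so they affect neither property. Hence $\mathcal X$ exists, and $|\mathcal X|\le21N$.

Fix $j\le d/8$, and take $k$ and $\delta$ as in Appendix A.6. Then $\delta\ge c_qk^{-1/2}\lambda^{-3/2}$. It suffices to show
$$r^*(\mathbf n)\ge c\min\{1,\ \delta\lambda^{-1}\sqrt{d/j}\}.\tag{9}$$
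Maximizing over $j$ then gives (b), also when some $n_j$ is zero.

***Step 3:*** *On ranks $j>j_0$.* The functions $\delta\langle z,\cdot\rangle$, $z\in\mathcal X_2$, are nonnegative and have disjoint supports on $\mathcal X$. There are $p\ge3j$ of them, so Lemma 3 gives $r^*(\mathbf n)\ge\delta/2$. Since $\sqrt{d/j}\le C\lambda$, this proves (9).

***Step 4:*** *On ranks $j\le j_0$.* We plant one good input. Lemma 2 conceals its effect at unopened inputs, and a random linear term conceals its effect at opened ones. Put
$$\tau=\frac\delta{\sqrt{8\lambda}},\qquad\epsilon=\min\Big\{1,\frac\tau{10\mu\sqrt j}\Big\}\ge\min\Big\{1,\frac{\delta\sqrt{p/j}}{70\lambda}\Big\}.$$
Then $\epsilon\ge3\delta$ and $\epsilon\mu\le\delta/2$. With $\xi\sim\mathcal N(0,I_d)$ and $z\in\mathcal X_1$, define
$$g_0=\langle\tau\xi,\cdot\rangle,\qquad g_z=\langle\epsilon z+\tau\xi,\cdot\rangle.$$

Let $E_z$ be the event that the simulated run evaluates or reports $z$. At most $N+1$ of these events occur. We can therefore fix $z$ such that $E_z$ has probability at most $1/10$ under $g_0$.

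Stop the simulation when it first requests $z$, and condition on all its random seeds other than $\xi$. The opened inputs $z_1,z_2,\dots$ number fewer than $j$ and differ from $z$. They are linearly independent by (ii). Let $v_1,v_2,\dots$ be their Gram–Schmidt orthonormalization.

Given the past, reading $g(z_i)$ is equivalent to reading the coordinate of the coefficient vector along $v_i$. This coordinate has law $\mathcal N(0,\tau^2)$ under $g_0$ and $\mathcal N(\epsilon\langle z,v_i\rangle,\tau^2)$ under $g_z$. Let $\mathsf G$ be the Gram matrix of the opened inputs, and let $b_i=\langle z,z_i\rangle$. On every path, (i) and (ii) give
$$\sum_i\langle z,v_i\rangle^2=b^\top\mathsf G^{-1}b\le2j\mu^2.$$
By the chain rule, the two stopped runs have KL divergence at most $j\mu^2\epsilon^2/\tau^2\le1/100$. The stopped run determines $E_z$. By Pinsker's inequality, $E_z$ has probability at most $1/5$ under $g_z$.

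Let $E$ be the event $\max_x|\tau\langle\xi,x\rangle|\le\delta/2$. It fails with probability at most $2|\mathcal X|e^{-\lambda}\le1/20$. On $E$, we have $|g_z(x)|\le\delta$ for all $x\ne z$, and $\epsilon-\delta/2\le g_z(z)\le2$. The real instance is then admissible, and every $x\ne z$ has gap at least $\epsilon/2$.

With probability at least $1-1/5-1/20-1/40>0.7$, the event $E$ holds, $E_z$ fails and the coupling succeeds. The real policy then reports an input other than $z$. So some admissible instance has $r_N\ge0.35\,\epsilon$, which proves (9). ∎

### A.8 Proof of Theorem 3

The Matérn RKHS is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm. Functions on the grid extend to the cube with the same RKHS norm. In this proof, constants depend on $q,\nu,d$.

***Step 1:*** *On the lower bound.* Since $n_j=0$ for $j>N$, the maximum defining $\Lambda$ is attained at some $j\le N+1$. Put $b=\lceil(3j)^{1/d}\rceil\le6N$.

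Fix a smooth function $\psi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Place a translate of $\psi(b\,\cdot)$ in each of the $b^d\ge3j$ subcubes of side $1/b$. Each translate has norm at most $Cb^\nu$. Each equals one at some grid point, because $G\ge2b$.

Apply Lemma 3 with $\lambda=\ell$ and $\eta=\min\{\delta,cb^{-\nu}\}$. Since $\eta\ge c\,\ell^{-3/2}\Lambda$, the lower bound follows.

***Step 2:*** *On the upper bound.* Assume $\Lambda<1$, and let $J$ be the largest integer with $J^{-\nu/d}>\Lambda$. Then $n_J\ge\Lambda^{-2}$, $J\le N$ and $J^{-\nu/d}\le C\Lambda$.

Choose a set $S$ of at most $J$ grid points with fill distance $\varrho\le CJ^{-1/d}$ in the cube. Evaluate each point $n_J$ times. This obeys $\mathbf n$, since $Jn_J\le N$. By the Dvoretzky–Kiefer–Wolfowitz inequality, all empirical CVaR values are within $t=(4/q)\sqrt{\ell/n_J}$ of the truth, except with probability $1/N\le\Lambda$.

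Choose $\tilde g$ in the unit RKHS ball that fits these values within $t$, and report its maximizer on $\mathcal X$. If no such function exists, report any point. The sampling inequality of [26, Theorem 4.1] gives, for every $f$ in the RKHS,
$$\|f\|_{L^\infty([0,1]^d)}\le C\big(\varrho^\nu\|f\|_\kappa+\max_S|f|\big).$$
It is stated there for sufficiently small $\varrho$, and is trivial otherwise. Applying it to $f=g-\tilde g$ gives $r_N\le C\sqrt\ell\,\Lambda$. ∎
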